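# Implementing distributed graph filters on κ-connected graphs in at most 2⌈n/κ⌉ rounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how many rounds of neighbor-to-neighbor filtering are needed to implement a real linear graph filter exactly when each node stores one number. On every κ-connected graph with $n$ nodes, directed or not, $\lceil n/\kappa\rceil$ rounds suffice for almost every filter, and $2\lceil n/\kappa\rceil$ rounds suffice for all filters. If the graph is also κ-regular, the first bound is optimal to within one round. On every connected undirected graph of radius ρ, $n+2\rho$ rounds suffice for all filters, and some such graphs need $n-2\rho$. We also show that a directed cycle whose length $n$ is a multiple of three needs exactly $n$ rounds to cover almost every real filter, but at least $7n/6-1$ to cover all of them.

## I. Introduction

A linear graph filter may combine signals from any two nodes, whereas a network can only exchange values along its edges. A filter must therefore be executed as a sequence of local filters, each costing one round of communication. Cheng [1] showed that this is possible on every connected undirected graph, using at most $n((2D-1)n+1)$ rounds for $n$ nodes and diameter $D$.

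Linear bounds are available for special graphs. Kar, Püschel and Moura [2] state, with a proof outline, that $n$ rounds suffice for almost every complex filter if the graph has a directed Hamiltonian cycle. They ask whether this assumption can be relaxed, and when fewer rounds suffice. For the path, Ju and Kim [3] obtain $n-1$ rounds for almost every complex filter and $4(n-1)$ for all of them.

*Contribution:* we remove the Hamiltonian assumption, divide the number of rounds by the vertex connectivity, and work with real weights. Covering all filters, including singular ones, costs a factor of at most two. For connected undirected graphs of radius $o(n)$, we determine the worst case over graphs and filters to be $(1+o(1))n$.

## II. Problem setup

Let $G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. An undirected edge counts as two arcs. For $1\le\kappa<n$, the graph is *κ-connected* if it remains strongly connected after any set of fewer than κ nodes is deleted. All in-degrees and out-degrees are then at least κ. The graph is *κ-regular* if they all equal κ.

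*Definition 1 (Product filters [1]).* The set $\mathcal M_G$ of *directly implementable filters* consists of the real $n\times n$ matrices $A$ with $A_{j,i}=0$ whenever $i\ne j$ and $(i,j)\notin\mathcal E$. The set of products of $k$ such matrices is $\mathcal M_G^{(k)}$.

These sets increase with $k$ and are closed under multiplication by diagonal matrices.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously on an open dense set of full measure.

*Definition 2 (Round numbers).* $K(G)$ is the least $k$ such that $\mathcal M_G^{(k)}$ contains every real $n\times n$ matrix. $K_0(G)$ is the least $k$ such that membership in $\mathcal M_G^{(k)}$ holds generically.

*Definition 3 (Uniform matrix).* An $n\times b$ matrix, or its column space, is *uniform* if any $b$ of its rows are linearly independent.

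*Remark 1.* Let $G$ be κ-connected and $b\le\kappa$. Designate $b$ allowed entries in each row, and call the other allowed entries *free*. Given a uniform $n\times b$ matrix $X$, any $n\times b$ matrix $R$, and values for the free entries, exactly one $A\in\mathcal M_G$ satisfies $AX=R$. It depends rationally on these data.

We write $F_t=\operatorname{span}(e_1,\dots,e_t)$. For a sequence $A_1,\dots,A_L$, we put
$$P_t=A_t\cdots A_1,\qquad Q_t=A_L\cdots A_{t+1},\qquad P_0=Q_L=I.$$

## III. Main result

On a κ-regular graph, one round contributes only $\kappa n$ parameters beyond a diagonal scaling. About $n/\kappa$ rounds are therefore necessary. Is anything lost beyond this count? For generic filters on κ-connected graphs, the loss is at most one round.

**Theorem 1 (Short decompositions).**

(a) If $G$ is κ-connected, then $K_0(G)\le\lceil n/\kappa\rceil$.

(b) If $G$ is κ-connected, then $K(G)\le2\lceil n/\kappa\rceil$.

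(c) If $G$ is undirected and connected with radius ρ, then $K(G)\le n+2\rho$.

In particular, $K(G)\le 2n$ for every strongly connected graph, and $K(G)\le n+1$ for every 2-connected graph.

**Theorem 2 (Lower bounds).**

(a) Every strongly connected $G$ has $K_0(G)\ge n(n-1)/|\mathcal E|$. Hence a κ-regular, κ-connected graph satisfies
$$\lceil (n-1)/\kappa\rceil\le K_0(G)\le\lceil n/\kappa\rceil ,$$
and the two sides agree unless κ divides $n-1$.

(b) For $\rho\ge1$ and $n>2\rho$, some tree with $n$ nodes and radius ρ has $K(G)\ge n-2\rho$.

(c) If $3\mid n$, the directed $n$-cycle has $K_0(G)=n$ and $K(G)\ge 7n/6-1$.

To prove Theorem 1, we first find local filters that annihilate a basis of signals, a few at a time, so that their product is zero. We then perturb them until the product is exactly a row scaling of the desired filter.

### A. Proof of Theorem 1(a) and (b)

Throughout this subsection, $G$ is κ-connected.

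**Lemma 1.** Let $1\le b\le\kappa$. For a generic $n\times b$ matrix $X$, there is $A\in\mathcal M_G$ whose kernel is the column space of $X$ and which has the following property. Every $(n-b)$-dimensional subspace $Y$ near $\operatorname{im}A$ is the image of some $A'\in\mathcal M_G$, with $A'\to A$ as $Y\to\operatorname{im}A$.

*Proof.* Solve $AX=0$ as in Remark 1. We claim that, for generic $X$ and generic free entries, any $n-b$ rows of $A$ are independent. It suffices to give, for each set $S$ of $b$ nodes, one example in which $X$ is uniform and the rows outside $S$ are independent.

Let $S'$ be any set of $b$ nodes. Menger's theorem gives $b$ disjoint directed paths from $S$ to $S'$, possibly of length zero. Put a one at $(v,u)$ for each arc $(u,v)$ of these paths, and at $(v,v)$ for each node off the paths. On the rows outside $S$ and the columns outside $S'$, this gives a permutation matrix. The corresponding minor is therefore a nonzero polynomial on $\mathcal M_G$.

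Choose $A\in\mathcal M_G$ with zero rows on $S$ and with these minors nonzero for all $S'$. Its kernel has dimension $b$. The kernel is uniform, since no nonzero null vector vanishes on any $S'$. This proves the claim.

Now fix free entries for which the claim holds for generic $X$. Then $A$ has rank $n-b$. A basis matrix $Z$ of its left kernel is uniform, since a left null vector vanishing on $b$ nodes would be a dependence among the other rows.

Write $Y=\ker Z'^{\mathsf T}$ with $Z'$ near $Z$. Solve $Z'^{\mathsf T}A'=0$ by changing only $b$ allowed entries in each column of $A$. Then $A'$ is near $A$, so its rank is at least $n-b$ and its image is $Y$. □

Put $L=\lceil n/\kappa\rceil$, $n_t=\min(t\kappa,n)$ and $b_t=n_t-n_{t-1}$. Split an $n\times n$ matrix $H=[h_1\cdots h_n]$ into consecutive blocks $H_1,\dots,H_L$, where $H_t$ has $b_t$ columns.

*Definition 4 (Sweep).* A *sweep* of $H$ is a sequence $A_1,\dots,A_L\in\mathcal M_G$ such that, for $1\le t\le L$:

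1. $P_{t-1}H_t$ is uniform and $P_tH_t=0$;
2. any $n_t$ rows of $Q_t$ are independent.

**Lemma 2.** A generic $H$ has a sweep.

*Proof.* By Remark 1, the equations $P_tH_t=0$ determine the $A_t$ successively as rational functions of $H$ and the free entries. The remaining requirements are nonvanishing conditions on minors. It thus suffices to find one $H$ with a sweep.

Consider chains of subspaces $Y_0\subset\dots\subset Y_s=\mathbb R^n$ with $\dim Y_j=n-n_s+n_j$. Call such a chain *reachable* if there are $A_1,\dots,A_s\in\mathcal M_G$ with
$$Y_j=\operatorname{im}(A_s\cdots A_{j+1})\qquad(0\le j\le s),$$
where each $\ker A_t$ is a uniform $b_t$-dimensional subspace of $\operatorname{im}P_{t-1}$. We show by induction on $s\le L$ that the reachable chains contain a nonempty open subset of the manifold of all such chains. This is trivial for $s=0$.

Take a chain $(Y_j)$ in the open set for $s-1$, and a matrix $X$ formed by $b_s$ independent vectors of $Y_0$. After applying a linear map near the identity to both, we may assume that $X$ is uniform and satisfies Lemma 1. Let $A$ be the resulting filter. The subspaces $AY_0,\dots,AY_{s-1},\mathbb R^n$ form a chain with the dimensions required at stage $s$.

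Let $(Y'_j)$ be any chain near this one. Lemma 1 gives $A'$ near $A$ with image $Y'_{s-1}$, and its kernel is still uniform. For $j<s$, the preimage of $Y'_j$ under $A'$ has dimension $\dim Y'_j+b_s=\dim Y_j$. Kernels of constant dimension vary continuously, so this preimage is near $Y_j$. The preimages thus form a reachable chain, and they all contain $\ker A'$. Appending $A_s=A'$ shows that $(Y'_j)$ is reachable, which completes the induction.

For $s=L$, choose a chain in the open set with $Y_1,\dots,Y_L$ uniform. Since $\operatorname{im}Q_t=Y_t$ has dimension $n_t$, condition 2 holds. Finally, choose $H_t$ so that $P_{t-1}H_t$ is a basis of $\ker A_t$. This gives condition 1. □

**Lemma 3.** Let $H$ be invertible and have a sweep. Suppose that, for some $0\le c\le n$,
$$Mh_j=0\quad(j\le c),\qquad Mh_j\in e_j+F_c\quad(j>c).\tag{1}$$
Then $M\in\mathcal M_G^{(L)}$.

*Proof.* Let $\Lambda=\operatorname{diag}(\varepsilon^n,\varepsilon^{n-1},\dots,\varepsilon)$. It suffices to realize $\Lambda M$ for one $\varepsilon\ne0$. By condition 2, there is an $n\times n_t$ matrix $\Gamma_t$ such that the first $n_t$ rows of $Q_t\Gamma_t$ form the identity.

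For each index $j>c$, lying in block $t$, introduce $n$ unknowns: a vector $\alpha_j\in\mathbb R^{n_t}$ and scalars $\xi_{ij}$ for $i>n_t$. Set
$$\tilde h_j=h_j+\sum_{i>n_t}\varepsilon^{i-j}\xi_{ij}h_i,\qquad r_j=\varepsilon^{n+1-j}\,\Gamma_t\alpha_j .$$
For $j\le c$, set $\tilde h_j=h_j$ and $r_j=0$. The $\tilde h_j$ form a basis, because the change from the $h_j$ is unitriangular.

Keep the free entries of the sweep. Use Remark 1 to define $\tilde A_1,\dots,\tilde A_L$ successively by
$$\tilde P_t\tilde h_j=r_j\qquad\text{for all $j$ in block $t$}.$$
At $\varepsilon=0$ we have $\tilde A_t=A_t$, whatever α and ξ are. By condition 1, the $\tilde A_t$ are therefore defined and smooth near every point $(0,\alpha,\xi)$.

We need $\tilde P_L\tilde h_j=\Lambda M\tilde h_j$ for all $j$. Both sides vanish for $j\le c$. For $j>c$, the left side is $\tilde Q_tr_j$. Dividing by $\varepsilon^{n+1-j}$ and using (1) gives
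$$\tilde Q_t\Gamma_t\alpha_j-\sum_{i>n_t}\xi_{ij}e_i=e_j+\varepsilon\,g_j(\varepsilon,\xi).\tag{2}$$
Here $g_j$ is a polynomial vector. It collects the coordinates $l\le c$, which carry the factor $\varepsilon^{j-l}$ with $j>l$.

At $\varepsilon=0$, (2) is a separate linear system for each $j$, with matrix
$$\begin{pmatrix}I&0\\ *&-I\end{pmatrix}.$$
So (2) has a solution at $\varepsilon=0$, and its Jacobian in $(\alpha,\xi)$ is invertible there. The implicit function theorem gives a real solution for all small ε. For such $\varepsilon\neq0$, we obtain $M=(\Lambda^{-1}\tilde A_L)\tilde A_{L-1}\cdots\tilde A_1$. □

*Proof of Theorem 1(a).* For generic $M$, the matrix $H=M^{-1}$ has a sweep. Apply Lemma 3 with $c=0$. □

*Proof of Theorem 1(b).* Let $M$ have rank $n-c$, and label the nodes so that its last $n-c$ rows are independent. Column operations give an invertible $H$ satisfying (1). A generic $B$ is invertible and lies in $\mathcal M_G^{(L)}$ by part (a). By Lemma 2, we may also require that $BH$ has a sweep. Lemma 3, applied to $MB^{-1}$ and $BH$, gives $MB^{-1}\in\mathcal M_G^{(L)}$. Hence $M\in\mathcal M_G^{(2L)}$. □

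### B. Proof of Theorem 1(c)

We now replace the fully generic $B$ by a product of only $2\rho$ factors.

Take a breadth-first spanning tree of height ρ. Label the nodes in order of nonincreasing depth. Then the root is $n$, parents have larger labels than their children, and $V_s=\{s+1,\dots,n\}$ is a subtree for $0\le s<n$. Here a *subtree* is any nonempty node set that is connected in the tree. Its *top* is its node of least depth.

For a subtree $S$, define $d(S)$ as follows.

- If $S$ misses the root, then $d(S)$ is ρ plus the depth of its top.
- Otherwise $d(S)=\rho-i$, where $i\le\rho$ is maximal such that $S$ contains all nodes of depth at most $i$.

Every node is within tree distance $d(S)\le2\rho$ of $S$. Put
$$\mu(S)=\min\{|S|,\ 2\rho+1-d(S)\}\ge1.$$
We call vectors *independent on $S$* if their restrictions to $S$ are linearly independent.

**Lemma 4.** Let $w_1,\dots,w_n$ be a basis, and let $B$ be the product of $2\rho$ generic members of $\mathcal M_G$. Then $Bw_1,\dots,Bw_{\mu(S)}$ are independent on $S$ for every subtree $S$.

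*Proof.* It suffices to find one product for each $S$. Let $m=\mu(S)$, and place tokens on $m$ nodes on which $w_1,\dots,w_m$ are independent. Moving tokens simultaneously by at most one edge, to distinct nodes, and copying their values is directly implementable. So it suffices to bring all tokens into $S$ in $2\rho$ such rounds.

Order the tokens outside $S$ by their distances $\delta_1\le\delta_2\le\cdots$ to $S$. Token $j$ starts in round $j$ and advances one edge toward $S$ per round. Once it has started, and while it is outside $S$, it is strictly closer to $S$ than every later token. Hence there are no collisions outside $S$.

Token $j$ enters $S$ in round $\delta_j+j-1\le d(S)+m-1\le2\rho$, and these rounds are distinct. If its entry node is occupied, shift the tokens on a path in $S$ from that node to a nearest vacant node in the same round. A vacant node exists because $m\le|S|$. □

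Next we use $n$ filters $A_1,\dots,A_n$ of a restricted form. In round $t$, a node may read itself, its parent, and those of its children whose labels are at least $t$. We call the permitted off-diagonal entries *weights*. If $x$ has no zero entry, then for any weights and any vector $r$, the equation $A_tx=r$ determines the diagonal of $A_t$.

**Lemma 5.** Let $h_1,\dots,h_n$ be a basis such that $h_1,\dots,h_{\mu(S)}$ are independent on $S$ for every subtree $S$. Then there are restricted filters with nonzero weights such that, for every $t$, the vector $x_t=P_{t-1}h_t$ has no zero entry and $A_tx_t=0$.

*Proof.* We maintain the following statement for $s=0,\dots,n-1$.

$(C_s)$: Let $S$ be a subtree and $1\le m\le n-s$. If $m\le\mu(S)$ or $S\supseteq V_s$, then $P_sh_{s+1},\dots,P_sh_{s+m}$ are independent on $S$.

The hypothesis gives $(C_0)$. Applied to single nodes, $(C_{s-1})$ shows that $x_s$ has no zero entry. Hence $A_sx_s=0$ defines $A_s$ as a linear function of its weights. For $s=n$, take any nonzero weights. For $s<n$, it suffices to satisfy each instance $(S,m)$ of $(C_s)$ by some choice of weights, since generic weights then satisfy all instances and are nonzero.

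Let $W$ be the span of $P_{s-1}h_s,\dots,P_{s-1}h_{s+m}$. It contains $x_s$ and has dimension $m+1$, by $(C_{s-1})$ for $V_{s-1}$. Let $N$ consist of $S$, the parent of its top if there is one, and all tree neighbors of $S$ with label at least $s$. We first find $u\in N\setminus S$ such that restriction to $S\cup\{u\}$ is injective on $W$.

If $S\supseteq V_s$, it suffices to treat $S=V_s$, and $u=s$ works. Otherwise $N\ne S$, and
$$d(N)\le d(S)-1\quad\text{or}\quad N\supseteq V_{s-1}.\tag{3}$$
Indeed, the first alternative holds if $S$ misses the root. If $S$ contains the root and $d(S)=\rho-i$, then $N$ contains all nodes of depth $i+1$ with label at least $s$. Either these are all the nodes of depth $i+1$, or the ordering forces every node of $V_{s-1}$ to have depth at most $i+1$. This proves (3).

Thus $m+1\le\mu(N)$ or $N\supseteq V_{s-1}$. By $(C_{s-1})$, the restriction of $W$ has rank $m+1$ on $N$ and rank at least $m$ on $S$. So the required $u$ exists.

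Let each $v\in S$ put weight one on the next node $v'$ of the tree path from $v$ to $u$, and weight zero on its other neighbors. This is permitted. If $u$ is the parent of the top, only parents are read. Otherwise $u\ge s$, and any child that is read is $u$ or an ancestor of $u$. With these weights,
$$(A_sy)(v)=x_s(v')\left(\frac{y(v')}{x_s(v')}-\frac{y(v)}{x_s(v)}\right)\qquad(v\in S).$$
If $y\in W$ and $A_sy$ vanishes on $S$, then $y/x_s$ is constant on $S\cup\{u\}$. By injectivity, $y$ is a multiple of $x_s$. This proves the instance $(S,m)$. □

*Proof of Theorem 1(c).* Given any $M$, column operations give an invertible $H_0$ such that $U=MH_0$ is upper triangular. Apply Lemma 4 to the columns of $H_0$, with $B$ invertible. Then apply Lemma 5 to $H=BH_0$, and fix the resulting weights.

For an upper triangular $R=[r_1\cdots r_n]$ near zero, choose the diagonals of $A_1,\dots,A_n$ successively so that $P_th_t=r_t$. They depend smoothly on $R$, and $R=0$ gives the filters of Lemma 5.

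In a round $s>t$, a node $v\le t$ is read only by itself and its children. Hence $A_s$ preserves $F_t$ and is triangular on it. At $R=0$, its diagonal entry at $v$ is $-\beta\,x_s(p)/x_s(v)\ne0$, where $p$ is the parent of $v$ and β is the weight that $v$ puts on $p$.

Since $P_nh_t=Q_tr_t\in F_t$, the map $R\mapsto P_nH$ takes upper triangular matrices to upper triangular matrices, and it fixes zero. Its derivative at zero acts on column $t$ by the restriction of the unperturbed $Q_t$ to $F_t$, which is invertible. By the inverse function theorem, its image contains $\varepsilon U$ for some $\varepsilon\ne0$. Then $P_nBH_0=\varepsilon MH_0$, so $M=\varepsilon^{-1}P_nB\in\mathcal M_G^{(n+2\rho)}$. □

### C. Proof of Theorem 2

(a) Consider a product of $k$ members of $\mathcal M_G$ with no zero diagonal entry. It equals a diagonal matrix times $k$ members of $\mathcal M_G$ with unit diagonal. So $\mathcal M_G^{(k)}$ lies in the closure of a polynomial image of $\mathbb R^{n+k|\mathcal E|}$. This closure is contained in a proper algebraic set unless $n+k|\mathcal E|\ge n^2$.

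(b) Attach $q=n-2\rho$ leaves to one end of a path with $2\rho$ nodes. The resulting tree has radius ρ. Consider inputs supported on these leaves. Each leaf reads only itself and the common neighbor, whose initial value is zero. After $k$ rounds, the $q\times q$ block of the filter on these leaves is therefore a diagonal matrix plus a matrix of rank at most $k-1$. A nilpotent Jordan block of size $q$, minus any diagonal matrix, has rank at least $q-1$. Realizing this block requires $k\ge q$.

(c) Let $n=3m$. Let $C=C(\lambda)$ have entries $C_{i+1,i}=1$ and $C_{1,n}=\lambda$, and zeros elsewhere, so that $C^n=\lambda I$. Every $M$ has a unique expansion $\sum_{j=0}^{n-1}D_jC(1)^j$ with diagonal $D_j$. Put $\widehat M(\lambda)=\sum_{j=0}^{n-1}D_jC(\lambda)^j$.

Suppose that $M=A_{n+r}\cdots A_1$ is invertible, where $-1\le r<n$. Each $\det\widehat A_t(\lambda)$ is a real polynomial of degree at most one. Their product $f$ has only real roots and $f(1)\neq0$, so
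$$(\log|f|)''(1)\le0.\tag{4}$$
Moving diagonal matrices to the left of the powers of $C$, and using $C^n=\lambda I$, gives
$$\widehat A_{n+r}\cdots\widehat A_1=\widehat M+(\lambda-1)\sum_{j=0}^{r}D'_jC^j\tag{5}$$
with constant diagonal matrices $D'_j$.

Choose $\zeta\in\mathbb C$ with $\zeta^3=1+\sqrt{-1}$, and define the real filter $M$ by
$$\widehat M=C^{m-1}(C^m-\zeta I)(C^m-\bar\zeta I).$$
The matrix $C^m$ consists of $m$ cycles of length three, each of weight λ. Therefore
$$\det\widehat M=\pm\lambda^{m-1}\big((\lambda-1)^2+1\big)^m,\qquad(\log|\det\widehat M|)''(1)=m+1>0.\tag{6}$$

For $r=-1$, we have $f=\det\widehat M$, so (4) and (6) conflict. The strict inequality in (6) persists on a neighborhood of $M$. Thus $K_0(G)\ge n$, and Theorem 1(a) gives equality.

Now let $r\ge0$ and $2r+2<m$. The matrix $\widehat M^{-1}$ shifts the residue classes of the indices modulo $m$ by one. So $E=\widehat M^{-1}\sum_{j\le r}D'_jC^j$ shifts them by amounts between $1$ and $r+1$. It follows that $\operatorname{tr}E=\operatorname{tr}E^2=0$ for all λ near 1. By (5),
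$$f=\det\widehat M\cdot\det\big(I+(\lambda-1)E\big)=\det\widehat M\cdot\big(1+O((\lambda-1)^3)\big).$$
Again (4) and (6) conflict. Hence $M$ needs at least $n+m/2-1$ factors. □

## IV. A simple example

Take the tree with root 3 and leaves 1 and 2. Let $h_1=(1,1,1)^{\mathsf T}$, $h_2=e_3$ and $h_3=e_2$. With all weights equal to one, the restricted filters of Section III-B are
$$A_1=\begin{pmatrix}-1&0&1\\0&-1&1\\1&1&-2\end{pmatrix},\quad A_2=\begin{pmatrix}2&0&1\\0&2&1\\0&1&\frac12\end{pmatrix},\quad A_3=\begin{pmatrix}\frac12&0&1\\0&-\frac12&1\\0&0&0\end{pmatrix}.$$
They annihilate $x_1=(1,1,1)^{\mathsf T}$, $x_2=(1,1,-2)^{\mathsf T}$ and $x_3=(1,-1,-\frac12)^{\mathsf T}$, respectively, so $A_3A_2A_1=0$. Changing only their diagonals, to obtain $P_th_t=r_t$, gives
$$P_3H=\begin{pmatrix}r_{11}&r_{12}/2&r_{13}\\0&-r_{22}/2&r_{23}\\0&0&r_{33}\end{pmatrix}+O(\|R\|^2),$$
with an upper triangular remainder. Thus every filter $M$ with $MH$ upper triangular is a product of three directly implementable filters.

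For a sense of scale, the 10-dimensional hypercube has $n=1024$ and $\kappa=D=10$. The bound of [1] is about $2\times10^7$, and the generic bound of [2] is 1024. Theorems 1 and 2 give $K_0(G)=103$ exactly, and $K(G)\le206$.

## V. Conclusions and discussions

The number of rounds needed for arbitrary filters drops from the $O(Dn^2)$ of [1] to $2\lceil n/\kappa\rceil$ on κ-connected graphs, and to $n+2\rho$ on connected undirected graphs. The proof of Theorem 1 also works over $\mathbb C$. There, the general passage from generic matrices to all matrices costs a factor of four [4], which gives $4n$ for the graphs of [2] and $4(n-1)$ for the path [3]. Theorem 1(b) gives at most $2n$ in both cases. Theorem 2(c), in contrast, uses real weights in an essential way.

We have not determined $K(G)$ exactly. For κ-regular, κ-connected graphs, a factor of about two remains. Over all connected undirected graphs, the worst case lies between $n-1$, the diameter of the path, and $2n$. Theorem 2(c) rules out a universal bound of $n+o(n)$ for directed graphs, but we do not know whether one holds for undirected graphs. Our proofs also give no bound on the size of the coefficients, so numerical stability remains open.

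Several ingredients come from earlier work. Annihilating one direction per round is the principle behind finite-time consensus by eigenvalue nulling [5], [6], where all factors are polynomials in one shift. The link between connectivity and null spaces in general position, used in Lemma 1, goes back to [7], [8], and to [9] for directed graphs. Splitting a matrix into two generic factors and counting parameters are standard in structured factorization [4], [10], and a parameter count also appears in [1]. The matrices $\widehat A_t(\lambda)$ are essentially the whirls of [11]. Finally, linear depth on a path was already known for invertible maps over $\mathbb F_2$ [12].

## References

[1] S. Cheng, "Implementing distributed graph filters by elementary matrix decomposition," arXiv:1909.04851, 2019.

[2] S. Kar, M. Püschel, and J. M. F. Moura, "Finite-time in-network computation of linear transforms," arXiv:2104.01502, 2021.

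[3] J.-H. Ju and T. Kim, "Structured matrix factorization length," arXiv:2606.07407, 2026.

[4] K. Ye, "New classes of matrix decompositions," *Linear Algebra Appl.*, vol. 514, 2017.

[5] A. Sandryhaila, S. Kar, and J. M. F. Moura, "Finite-time distributed consensus through graph filters," in *Proc. IEEE ICASSP*, 2014, pp. 1080–1084.

[6] S. Safavi and U. A. Khan, "Revisiting finite-time distributed algorithms via successive nulling of eigenvalues," *IEEE Signal Process. Lett.*, vol. 22, no. 1, pp. 54–57, 2015.

[7] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, pp. 91–102, 1988.

[8] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, pp. 439–454, 1989.

[9] J. Cheriyan and J. H. Reif, "Directed s–t numberings, rubber bands, and testing digraph k-vertex connectivity," *Combinatorica*, vol. 14, 1994.

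[10] K. Ye and L.-H. Lim, "Every matrix is a product of Toeplitz matrices," *Found. Comput. Math.*, vol. 16, 2016.

[11] T. Lam and P. Pylyavskyy, "Total positivity in loop groups I: whirls and curls," arXiv:0812.0840, 2008.

[12] S. A. Kutin, D. P. Moulton, and L. M. Smithline, "Computation at a distance," *Chicago J. Theoret. Comput. Sci.*, 2007.
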